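# Lower Bounds for Planning on Every Causal Graph: Monotone Circuits, Exponents and Subgraph Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning instance of size $N$ can be solved in time $O(N^c)$ if the weakly connected components of its causal graph have at most $c$ vertices, for a constant $c$. We ask whether a favourable graph structure can lower this exponent. For monotone circuits, a model of dynamic programming, we prove unconditionally that it cannot. Every graph whose largest component has $c\ge2$ vertices admits instances that require $N^{c-\varepsilon}$ gates. These instances have acyclic domain-transition graphs, and for such instances the bound is tight.

For arbitrary algorithms on such instances, the best exponent lies between $\gamma(c-1)$ and $(\gamma+o(1))c$ on every graph, where $\gamma\le1$ is the unknown optimal exponent of 3SAT parameterised by pathwidth. For $c\ge3$ it is also strictly below $c$, and at most $c-1+o(1)$.

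Finally, assuming $\mathbf P\ne\mathbf{NP}$, we construct a subgraph-closed class with a connected graph of every size for which planning is neither tractable nor **NP**-hard under many-one reductions. Hence subgraph closure cannot replace the SP-closure of Bäckström and Jonsson.

## 1. Introduction

We begin with what is known about component sizes in causal graphs, and then describe the new results.

### 1.1 Background

The causal graph of a planning instance records which variables depend on which others. Chen and Giménez (2010) proved that plan existence for a class of causal graphs is tractable if the weakly connected components have bounded size, and intractable otherwise unless $\mathbf W[1]\subseteq\textbf{nu-FPT}$. Bäckström and Jonsson (2013) refined this in three ways.

- Unbounded components give **NP**-hardness if the class is *SP-closed* (their Theorem 14). This means that it contains the in-stars and out-stars occurring in its members, and all contractions of the oriented paths occurring in its members.
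- For classes with sufficiently frequent graphs of large degree or path length, tractability would collapse the polynomial hierarchy (their Theorem 21).
- Instances of size $N$ with components of size $c$ can be solved in time $O(N^{1+2c})$. Polylogarithmic components therefore do not give **NP**-hardness under the exponential time hypothesis, ETH (their Theorem 24).

These results do not say what the right exponent is, or whether it depends on the structure of the graph. They also leave open whether ordinary subgraph closure suffices for **NP**-hardness.

We know of no earlier tight bounds on the exponent for individual causal graphs. Bäckström and Jonsson (2017) gave exponential lower bounds for planning under ETH and related assumptions. Closer to our question are the conditional lower bounds for intersecting a fixed number of automata (de Oliveira Oliveira & Wehar, 2020; Chistikov & Rino, preprint) and the equivalences of Lampis (2025) for problems parameterised by pathwidth. Automata in an intersection all read one word, whereas our variables communicate only along the edges of a prescribed graph.

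Some care with assumptions is also needed. Recent preprints refute ETH (OpenAI, 2026b; see MIT Hardness Group et al., 2026) and the weighted clique hypotheses (Alman & Vassilevska Williams, 2026). The only complexity assumption in our theorems is $\mathbf P\ne\mathbf{NP}$, in Theorem 13.

### 1.2 Our Contributions

Let $G$ be any directed graph whose largest component has $c\ge2$ vertices. Call an instance *progressive* if its domain-transition graphs are acyclic.

Our main result, Theorem 8, is that monotone circuits for planning on $G$ need $N^{c-\varepsilon}$ gates, for every $\varepsilon>0$. This holds for progressive instances whose operators have at most two preconditions and one postcondition, and $O(N^c)$ gates suffice for all progressive instances. Paths, stars and complete graphs thus have exactly the same exponent in this model.

The difficulty is that a precondition names a single value. If two adjacent variables each store $\log N$ bits, then passing even one bit between them in the obvious way takes $N^2$ operators. On a path, this approach gives only the exponent $c/2$. We reach $c-1$ by leaving one variable almost empty and moving the vacancy through the graph, as in a sliding puzzle. A second construction recovers the last unit.

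We then consider arbitrary algorithms. Theorem 10 shows that the exponent for progressive instances is $(\gamma+o(1))c$ on every graph, for one constant $\gamma$, and is never below $\gamma(c-1)$. The same holds for unrestricted instances on acyclic graphs of bounded depth, such as stars and fences. Theorem 11 shows that the missing unit is real: for $c\geq3$, progressive instances can be solved faster than monotone circuits allow, with an exponent approaching $c-1$.

Theorem 13 shows that component size does not determine **NP**-hardness. If $\mathbf P\ne\mathbf{NP}$, there is a subgraph-closed class with a connected graph of every size that is **NP**-intermediate under many-one reductions. This one example limits both Theorem 14 and Theorem 21 of Bäckström and Jonsson.

Section 2 fixes notation and Section 3 contains the constructions shared by the lower bounds. Sections 4 and 5 treat monotone circuits and arbitrary algorithms, respectively. Section 6 gives the subgraph-closed class, and Section 7 discusses what remains open.

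## 2. Preliminaries

This section defines the problem and the circuit model, and records the elementary upper bounds.

### 2.1 Planning

An *instance* $\Pi=(V,\mathsf{init},\mathsf{goal},A)$ has variables $v\in V$ with finite domains $\mathsf D(v)$, an initial state, a partial goal state and a set of operators. An operator $a=\langle\mathsf{pre}(a);\mathsf{post}(a)\rangle$ consists of two partial states, the second nonempty. It is applicable in the states agreeing with $\mathsf{pre}(a)$, and overwrites them with $\mathsf{post}(a)$. Its *scope* is the set of variables it mentions. A *plan* is a sequence of successively applicable operators leading from $\mathsf{init}$ to a state agreeing with $\mathsf{goal}$.

The *size* of $\Pi$ is
$$N=\sum_{v\in V}|\mathsf D(v)|+\sum_{a\in A}|\mathrm{scope}(a)|,$$
which is its encoding length up to a logarithmic factor. Algorithms are deterministic and run on a word RAM.

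The *causal graph* $CG(\Pi)$ has an edge $(u,v)$, for $u\ne v$, if some operator has $u$ in its scope and a postcondition on $v$. Graphs considered as causal graphs have no loops. *Component* always means weakly connected component, and $\textsf{cc-size}(G)$ is the number of vertices in a largest one. Different components are independent subinstances. For a graph class $\mathcal C$, the problem $\mathsf{PlanExist}(\mathcal C)$ asks whether $\Pi$ has a plan, given the promise that $CG(\Pi)\in\mathcal C$.

The *domain-transition graph* of $v$ has an edge $(x,y)$ if some operator sets $v$ to $y$ and has either the precondition $v=x$ or no precondition on $v$. An instance is *progressive* if none of these graphs has a cycle or a loop. Each operator then has a precondition on its whole scope. An instance is *simple* if it is progressive and each operator has at most two preconditions and one postcondition.

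The following counting argument is standard (cf. Brafman & Domshlak, 2003).

**Proposition 1.** *Let $\Pi$ be solvable and have $n$ variables. If $\Pi$ is progressive, it has a plan of length at most $N$. If $CG(\Pi)$ is acyclic and its directed paths have at most $h$ edges, it has a plan of length at most $n(nN)^{h+1}$.*

*Proof.* In the first case, every operator in a plan gives some variable a value it has not had before.

In the second case, every operator sets one variable. Let $m(v)$ count the operators setting $v$ in a shortest plan. The operators setting out-neighbours $w$ of $v$ cut the plan into $1+\sum_w m(w)$ segments. Within a segment no operator for another variable reads $v$, so $v$ repeats no value there. Hence $m(v)\le N(1+\sum_w m(w))$. By induction, $m(v)\le(nN)^{j+1}$ if the paths starting at $v$ have at most $j$ edges. □

### 2.2 Monotone Circuits

Give each operator $a$ of $\Pi$ an input bit $y_a$. Let $f_\Pi(y)=1$ if some plan uses only operators with $y_a=1$. We write $\mathrm{mon}(\Pi)$ for the least number of binary AND and OR gates in a circuit computing $f_\Pi$, with constants allowed.

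This measure also bounds dynamic programming over costs. Consider a circuit with gates $\min$, $\max$ and $+$ whose inputs are operator costs in $[0,\infty]$. Suppose its output is finite exactly when some plan has finite cost. Reading "finite" as true turns $\min$ into OR and the other gates into AND. The circuit therefore has at least $\mathrm{mon}(\Pi)$ gates, however crudely it approximates the optimal cost.

**Proposition 2.** *Let $\textsf{cc-size}(CG(\Pi))\le c$. For fixed $c$, plan existence can be decided in time $O(N^c)$. If $\Pi$ is progressive, then $\mathrm{mon}(\Pi)=O(N^c)$, with a constant independent of $c$.*

*Proof.* An operator with a nonempty precondition is applicable in at most $N^{c-1}$ states of its component. If all operators have one, the state spaces of the components have $O(N^c)$ states and transitions in total, and can be searched.

To arrange this, add a value $*$ to each domain, together with all operators $\langle v=x;\,v=*\rangle$. Add the precondition $v=*$ to each operator that sets $v$ without a precondition on $v$. Plans are converted in the two directions by inserting or deleting moves to $*$, and the size remains $O(N)$.

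A progressive instance needs no such modification, and its state spaces are acyclic. The initial state is reachable, and any other state is reachable if some incoming transition has an available operator and a reachable source. This recurrence, followed by a test of the goal in each component, is a monotone circuit of size $O(N^c)$. □

Let $\mathrm{Clique}_{\nu,k}$ be the function that tests whether a graph on $\nu$ vertices, given by one bit per pair, has a $k$-clique.

**Theorem 3.**

1. (Alon & Boppana, 1987, sharpening Razborov, 1985) *For fixed $k\ge3$, monotone circuits for $\mathrm{Clique}_{\nu,k}$ have size $\Omega((\nu/\log\nu)^k)$.*
2. (Cavalar, Kumar, & Rossman, 2022) *There is a constant $\eta>0$ such that they have size at least $\nu^{\eta k}$ whenever $\nu$ is sufficiently large and $3\le k\le\nu^{1/4}$.*

## 3. Basic Constructions

We describe our reductions by scripts, which move symbols around an undirected tree. Throughout this section and the next, $G$ has $\textsf{cc-size}(G)=c\ge2$, and $T$ is a rooted spanning tree of a largest component, with edge directions ignored.

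**Definition 4.** A *script* on $T$ is a sequence of steps. Each vertex *holds* a set of symbols, which is empty at the beginning and at the end. In step $i$, either one vertex or two adjacent vertices *participate*, and each participant $v$ replaces its set $\mathrm{old}_i(v)$ by a set $\mathrm{new}_i(v)$. The *bag* $B_i$ is the union of these old and new sets. The *width* of the script is $\max_i|B_i|$.

Two steps are *$z$-linked* if they are consecutive steps of some vertex that holds $z$ between them. We require, for each symbol $z$, that the steps whose bags contain $z$ are connected by $z$-links.

A step *introduces* $z$ if $z$ is in its bag but in none of its old sets. Any other step with $z$ in its bag is $z$-linked to an earlier step. The requirement is therefore automatic for a symbol that is introduced only once.

The next lemma compiles a script into a planning instance. Its use of time stamps generalises the fence construction of Bäckström and Jonsson (2013, Lemma 7). Write $[\nu]=\{1,\dots,\nu\}$.

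**Lemma 5.** *For a script with $L$ steps and width $w$, and an integer $\nu\ge2$, there is a simple instance $\Pi$ of size $O(L\nu^w+|V(G)|^2)$ with $CG(\Pi)=G$. Apart from dummy operators that are never applicable, each operator has an index $(i,\sigma)$, where $\sigma:B_i\to[\nu]$. Moreover:*

1. *For every assignment $\tau$ of values in $[\nu]$ to the symbols, some plan uses exactly the operators with indices $(i,\tau{\restriction}B_i)$, $1\le i\le L$.*
2. *Every plan uses exactly these operators, for some $\tau$.*

*The causal graph remains $G$ if indexed operators are deleted.*

*Proof.* For a participant $v$ of step $i$, let $j$ be its previous step, or $0$ if it has none. For $\sigma:B_i\to[\nu]$, define the values
$$v^-_{i,\sigma}=(j,\sigma{\restriction}\mathrm{old}_i(v)),\qquad v^+_{i,\sigma}=(i,\sigma{\restriction}\mathrm{new}_i(v)).$$
The instance has the variables $V(G)$ and is defined as follows.

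- The initial value of $v$ is $(0,\varnothing)$. Its goal is $(j,\varnothing)$, where $j$ is its last step, or $0$ if it has none.
- If $v$ is the only participant of step $i$, the operator with index $(i,\sigma)$ is $\langle v=v^-_{i,\sigma};\ v=v^+_{i,\sigma}\rangle$.
- If there are two participants, name them $u,v$ so that $(u,v)\in E(G)$. Give $u$ an extra value $[i,\sigma]$. The operators with index $(i,\sigma)$ are
$$\langle u=u^-_{i,\sigma};\ u=[i,\sigma]\rangle,\quad \langle u=[i,\sigma],\,v=v^-_{i,\sigma};\ v=v^+_{i,\sigma}\rangle,\quad \langle u=[i,\sigma];\ u=u^+_{i,\sigma}\rangle.$$
- For every $(u,v)\in E(G)$ there is a dummy operator $\langle u=\dagger,\,v=\dagger;\ v=\ddagger\rangle$, where $\dagger$ and $\ddagger$ are fresh values.

The domains consist of the values mentioned. The instance is simple and has the stated size. The dummy operators produce all edges of $G$, and no operator produces any other edge.

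For (1), apply the operators step by step in the displayed order.

For (2), consider a plan. To reach its goal, a variable must pass through the time stamps of all its steps in order. It thus uses exactly one index for each of its steps. The two participants of a step use the same index, because $v$ needs $u=[i,\sigma]$, and $u$ visits only one such value for this $i$. Call the index $(i,\sigma_i)$.

If steps $i<j$ are $z$-linked through $v$, then $v^+_{i,\sigma_i}=v^-_{j,\sigma_j}$, so $\sigma_i(z)=\sigma_j(z)$. By connectivity, all the $\sigma_i$ are restrictions of one assignment. □

The size of the instance is exponential in the width, so no step should combine two large unrelated sets. One empty vertex is enough to avoid this.

**Lemma 6.** *Suppose the root holds nothing and every other vertex holds at most $r$ symbols. Let $Y$ be a nonempty set of currently held symbols. There are $O(c|Y|)$ steps that make the root hold $Y$ and then restore all sets. They introduce no symbol, and their bags have size at most $r+|Y|$.*

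*Proof.* Fetch the symbols $z\in Y$ one at a time. Let $v_0,\dots,v_m$ be the path from the root to a vertex holding $z$. Swap the sets of $v_0$ and $v_1$, then those of $v_1$ and $v_2$, and so on, until the root's set is at $v_{m-1}$. In a joint step with $v_m$, add $z$ to this set. Then perform the swaps in reverse order. This returns the enlarged set to the root and every other set to its owner.

Each bag is contained in the union of $Y$ and one original set. When all symbols have been fetched, the root discards them. □

We call this operation *gathering* $Y$.

## 4. Lower Bounds for Monotone Circuits

We first construct a narrow script in which many symbols meet pairwise, and then derive the main theorem.

### 4.1 Preparatory Results

Gathering lets $(c-1)r$ symbols meet pairwise at width $r+2$. To obtain $cr$ symbols, we replace one group by another in such a way that every old symbol meets every new one. Two vertices carry out the replacement in opposite orders and then compare their results.

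The replacement adapts the clique-to-cycle reduction of Lincoln, Vassilevska Williams, and Williams (2018). Embedding cliques by connected, pairwise meeting sets is a technique of Marx (2010) and Fan, Koutris, and Zhao (2023).

**Lemma 7.** *Let $r\ge1$ and $k=cr$. There is a script on $T$ with $k$ symbols, $O(ck^2)$ steps and width at most $r+2$ in which every pair of symbols is assigned a step whose bag contains it. Different pairs are assigned different steps.*

*Proof.* Let $u$ be the root and $v$ a neighbour of it. The symbols are $a_1,\dots,a_r$, $b_1,\dots,b_r$, and $r$ further symbols for each of the other $c-2$ vertices. The script proceeds as follows.

1. Introduce $a_1,\dots,a_r$ at $v$, and the further symbols at their vertices. Gather each pair of held symbols in turn.
2. In a joint step, let $u$ copy the set of $v$.
3. For $j=1,\dots,r$, let $u$ add $b_j$ and then discard $a_j$.
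4. For $j=r,\dots,1$, let $v$ add $b_j$ and then discard $a_j$.
5. Both vertices now hold $\{b_1,\dots,b_r\}$. In a joint step, let $u$ discard its set while $v$ keeps its own.
6. Gather each pair of held symbols in turn. Finally, let each vertex discard its set.

Each $b_j$ is introduced twice, but both introductions are connected by $b_j$-links to the joint step in phase 5. All other symbols are introduced once. Hence this is a script. The bags in phases 2–5 have size at most $r+1$, and Lemma 6 bounds the others.

After adding $b_j$, vertex $u$ holds $\{a_j,\dots,a_r,b_1,\dots,b_j\}$, while vertex $v$ holds $\{a_1,\dots,a_j,b_j,\dots,b_r\}$. So $a_i$ and $b_j$ meet at $u$ if $i\ge j$, and at $v$ if $i\le j$. Every other pair is gathered in phase 1 or 6.

For each pair, choose a moment when one vertex holds it, and insert a step in which that vertex keeps its set. Assign this step to the pair. □

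### 4.2 The Main Theorem

**Theorem 8.**

1. *Let $G$ be any directed graph with $\textsf{cc-size}(G)=c\ge2$, and let $\varepsilon>0$. There are simple instances $\Pi$ of arbitrarily large size $N$ with $CG(\Pi)=G$ and*
$$\mathrm{mon}(\Pi)\ge N^{c-\varepsilon}.$$
2. *There is a constant $\delta>0$ such that every sufficiently large graph $G$ with $\textsf{cc-size}(G)=c\ge3$ is the causal graph of a simple instance $\Pi$ of size $N=O(|V(G)|^{15})$ with $\mathrm{mon}(\Pi)\ge N^{\delta c}$.*

*Proof.* Apply Lemma 5 to the script of Lemma 7. The resulting instance has size
$$N=O(ck^2\nu^{r+2}+|V(G)|^2),\qquad k=cr.$$
Substitute for the inputs of $f_\Pi$ as follows. If step $i$ is assigned to $\{z,z'\}$, give the operators with index $(i,\sigma)$ the input bit of the pair $\{\sigma(z),\sigma(z')\}$, or $0$ if $\sigma(z)=\sigma(z')$. Give all other operators the value $1$.

By Lemma 5, the resulting function is true exactly when some assignment maps the $k$ symbols to distinct, pairwise adjacent vertices. It is therefore $\mathrm{Clique}_{\nu,k}$, and Theorem 3 bounds $\mathrm{mon}(\Pi)$.

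For (1), assume $\varepsilon<1$, fix $r\ge2$ with $cr>(r+2)(c-\varepsilon)$, and let $\nu$ grow. Then $N=O(\nu^{r+2})$ and $\mathrm{mon}(\Pi)=\Omega((\nu/\log\nu)^{cr})$, which eventually exceeds $N^{c-\varepsilon}$.

For (2), take $r=1$ and $\nu=|V(G)|^4$. Then $k=c\le\nu^{1/4}$ and $N=O(|V(G)|^{15})$. For large $G$ we have $N\le\nu^4$, so $\mathrm{mon}(\Pi)\ge\nu^{\eta c}\ge N^{\eta c/4}$. □

With Proposition 2, this gives an unconditional monotone analogue of the theorem of Chen and Giménez. The progressive instances over a class have polynomial-size monotone circuits if and only if its components are bounded. Furthermore, on any infinite class with $\textsf{cc-size}(G)=\lfloor\log^k|V(G)|\rfloor$, they have circuits of size $N^{O(\log^kN)}$, and infinitely many need size $N^{\Omega(\log^kN)}$.

## 5. Beyond Monotone Circuits

We now allow arbitrary algorithms. Let $e(G)$ be the infimum of the numbers $e\ge1$ such that $\mathsf{PlanExist}(\{G\})$ is solvable in time $O(N^e)$. Define $e_{\rm p}(G)$ likewise for progressive instances. Then $e_{\rm p}(G)\le e(G)\le\textsf{cc-size}(G)$. We first relate these exponents to one constant, and then give a faster algorithm.

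### 5.1 One Constant for All Graphs

A *path decomposition* of a 3SAT formula is a sequence of sets of variables such that the variables of each clause lie together in some set, and each variable occurs in consecutive sets. Let $p$ be the size of the largest set, and $n$ the length of the formula together with its decomposition.

Define $\gamma$ as the infimum of the numbers $\delta\geq0$ such that satisfiability of these inputs is decidable in time $2^{\delta p}n^{O(1)}$. Dynamic programming gives $\gamma\le1$. The statement $\gamma=1$ is the primal pathwidth hypothesis of Lampis (2025), but we assume nothing about $\gamma$.

**Lemma 9.** *Given $G$ with $\textsf{cc-size}(G)=c\ge2$ and a 3SAT formula $F$ with a path decomposition, one can construct a simple instance with causal graph $G$ that is solvable if and only if $F$ is satisfiable. This takes time $2^{p/(c-1)}(n+|V(G)|)^{O(1)}$.*

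*Proof.* Let $r=\lceil p/(c-1)\rceil$, and use the variables of $F$ as symbols. Process the sets of the decomposition in order. For each set, first discard the variables that have left. Then introduce each entering variable at a non-root vertex holding fewer than $r$ symbols. Then gather the variables of each clause contained in the set. At the end, discard everything.

Each symbol is introduced once, and the width is at most $r+3$. Apply the construction of Lemma 5 with $\nu=2$. Delete the operators with index $(i,\sigma)$ whenever $\sigma$ falsifies a clause whose variables lie in $B_i$. The remaining plans correspond to satisfying assignments. □

**Theorem 10.** *For every $\varepsilon>0$ there is a constant $K$ such that every graph $G$ with $\textsf{cc-size}(G)=c\ge2$ satisfies*
$$\gamma(c-1)\le e_{\rm p}(G)\le(\gamma+\varepsilon)c+K.$$
*If $G$ is acyclic and its directed paths have at most $h$ edges, then also*
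$$\gamma(c-1)\le e(G)\le(\gamma+\varepsilon)c+K(h+1).$$

*Proof.* By Lemma 9, an $O(N^e)$ algorithm for progressive instances on $G$ decides 3SAT in time $2^{ep/(c-1)}n^{O(1)}$. This proves both lower bounds.

For the upper bounds, treat each component separately, and let its variables be $v_1,\dots,v_{c'}$, where $c'\le c$. By Proposition 1, it suffices to look for plans of length at most $\ell=O(N^{h+1})$, where we put $h=0$ in the progressive case. Use $b=\lceil\log_2(N+1)\rceil$ bits for the value $s_t(v_j)$ at each time $t\le\ell$, and $b$ bits for the operator $o_t$, allowing an idle operator.

For each $t$ and $j$, impose a constraint on $o_t$, $s_{t-1}(v_j)$ and $s_t(v_j)$. It says that $o_t$ is a valid code, that its precondition on $v_j$ holds, and that $s_t(v_j)$ is the resulting value. This takes at most $2^{3b}$ clauses. Split each into clauses of length at most three by the usual chain of auxiliary variables. Unit clauses express the initial state and the goal.

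List the constraints in lexicographic order of $(t,j)$. While treating $(t,j)$, keep the bits of
$$o_t,\quad s_t(v_1),\dots,s_t(v_j),\quad s_{t-1}(v_j),\dots,s_{t-1}(v_{c'})$$
and two auxiliary variables at a time. This is a path decomposition with $p\le(c+2)b+2$ and $n=O(N^{h+5})$.

Assume $\varepsilon\le1$, and choose $K_0\ge1$ such that 3SAT is solvable in time $O(2^{(\gamma+\varepsilon)p}n^{K_0})$. The resulting exponent of $N$ is at most $(\gamma+\varepsilon)(c+2)+K_0(h+5)$, so $K=4+5K_0$ suffices. □

Suppose, for example, that the exponent is at most $0.99c$ on some family of graphs with unbounded components, however special. Then $\gamma\le0.99$, and progressive instances have exponent at most $(0.99+o(1))c$ on all graphs.

### 5.2 Faster Than Exhaustive Search

Theorem 8 has the exponent $c$, while Theorem 10 gives at best $c-1$. The following algorithm explains the difference. It interleaves matrix products with a recursion that respects dependencies, in the manner of Valiant's (1975) parser.

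Let $\omega(k)$ be the exponent of multiplying an $n^k\times n$ matrix by an $n\times n$ matrix. Then $k+1\le\omega(k)\le k-1+\omega(1)$, and $\omega(k)-k\to1$ as $k\to\infty$ (Lotti & Romani, 1983).

**Theorem 11.** *If $\textsf{cc-size}(G)=c\ge3$, then $e_{\rm p}(G)\le\omega(c-2)$. In particular, $e_{\rm p}(G)<c$, and $e_{\rm p}(G)\le c-1+o(1)$ as $c\to\infty$.*

*Proof.* Fix $\mu>\omega(c-2)$, so that $\mu>c-1$. Logarithmic factors are ignored below. Smaller components take time $O(N^{c-1})$, so assume that there are exactly $c$ variables.

*Anchors and jumps.* Call an operator *local* if its scope has one variable, and *joint* otherwise. Write $x\leadsto y$ if local operators can take the variable in question from $x$ to $y$. These relations can be tabulated in time $O(N^2)$.

For a joint operator $a$, let $\mathrm{out}(a)$ be $\mathsf{pre}(a)$ overwritten with $\mathsf{post}(a)$. For $S\subseteq V$, let $P_S$ contain $\mathrm{out}(a)$ for all joint operators with scope $S$, and add $\mathsf{init}$ to $P_V$. A state $s$ is an *anchor* if $s{\restriction}S\in P_S$ for some $S$. Since such an $S$ has at least two variables, there are $O(N^{c-1})$ anchors.

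There is a *jump* from an anchor $s$ to an anchor $t$ by a joint operator $a$ if $s(v)\leadsto\mathsf{pre}(a)(v)$ throughout the scope of $a$, and $t$ is $s$ overwritten with $\mathrm{out}(a)$.

In a plan, local operators on $v$ can be postponed until just before the next joint operator mentioning $v$, or until the end. So a plan exists exactly when jumps lead from $\mathsf{init}$ to an anchor $s$ with $s(v)\leadsto\mathsf{goal}(v)$ for all goal variables. It remains to find the reachable anchors.

A jump from $s$ by an operator with scope $U$ is *heavy* if $|U|=2$ and $s{\restriction}U\in P_U$. Otherwise it is *light*, and there is then a set $S$ with $s{\restriction}S\in P_S$ and $|S\cup U|\ge3$.

*Light jumps.* Build a graph $\Lambda$ whose nodes are the anchors and all triples $(S,U,s)$ with $s{\restriction}S\in P_S$ and $|S\cup U|\ge3$. It has three kinds of edges:

1. from $s$ to $(S,U,s)$;
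2. from $(S,U,s)$ to $(S,U,s')$, if a local operator on a variable in $U\setminus S$ takes $s$ to $s'$;
3. from $(S,U,s)$ to $s$ overwritten with $\mathrm{out}(a)$, if $a$ is joint with scope $U$, the state $s$ agrees with $\mathsf{pre}(a)$ on $U\setminus S$, and $s(v)\leadsto\mathsf{pre}(a)(v)$ for $v\in U\cap S$.

Every path between anchors through triples represents a jump, and every light jump is represented.

Fix $S$ and $U$. An edge of the second kind is determined by a member of $P_S$, an operator and $c-|S|-1\le c-3$ further values. One of the third kind is determined by a member of $P_S$, an operator and $c-|S\cup U|\le c-3$ further values. So $\Lambda$ can be built in time $O(N^{c-1})$.

*Heavy jumps.* For $|U|=2$, define a Boolean matrix $H_U$ on $P_U\times P_U$. Its entry $(q,q')$ is $1$ if some operator $a$ with scope $U$ has $\mathrm{out}(a)=q'$ and $q(v)\leadsto\mathsf{pre}(a)(v)$ for both $v\in U$. Call an assignment $x$ to $V\setminus U$ a *context*. The heavy jumps with scope $U$ go from $(q,x)$ to $(q',x)$, where $H_U[q,q']=1$.

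Order each domain topologically. Give a value $y$ of $v$ the weight one plus the number of joint operators with $\mathrm{out}(a)(v)=y$. Its *position* is the total weight of the earlier values. States thus become distinct points of $[0,N)^c$. A jump decreases no coordinate and increases at least one.

A *cube* of side $\ell$, a power of two, is a product of intervals $[j\ell,(j+1)\ell)$. Each interval contains at most $\ell$ values, and those other than the last have total weight below $\ell$. Hence the projection of a cube to $U=\{u,v\}$ contains at most $2\ell$ members of $P_U$: at most $\ell$ with the last value of $u$, and fewer than $\ell$ with another value. The cube has at most $\ell^{c-2}$ contexts.

*The algorithm.* Whenever a node of $\Lambda$ is marked, we immediately mark everything reachable from it in $\Lambda$. This costs $O(N^{c-1})$ in total. Mark $\mathsf{init}$ and visit the smallest cube containing $[0,N)^c$. To visit a cube $Q$ of side greater than one, take its half-size subcubes that contain anchors in lexicographic order, and do the following for each:

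- visit the subcube;
- then *update* $Q$, by marking all anchors of $Q$ reachable by one heavy jump from a marked anchor of $Q$.

Only reachable anchors are marked. Conversely, we show by induction on the number of jumps that every reachable anchor is marked before its unit cube is visited. Consider a jump from $s$ to $t$, and the smallest cube $Q$ containing both. The subcube of $s$ is visited before that of $t$. If the jump is light, $t$ is marked together with $s$. If it is heavy, $t$ is marked at the latest by the update of $Q$ following the subcube of $s$.

*Running time.* Fix $U$ and a cube of side $\ell$ whose projection contains $m$ members of $P_U$, where $1\le m\le2\ell$. An update multiplies the matrix of marks, with one row per context, by an $m\times m$ submatrix of $H_U$. Splitting the rows into blocks of $m^{c-2}$, this takes time
$$O\big((\ell/m)^{c-2}m^\mu\big)=O(m\ell^{\mu-1}).$$
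Each cube is updated at most $2^c$ times. The sum of $m$ over all cubes of side $\ell$ is $O(N(N/\ell)^{c-2})$. Each of the $O(\log N)$ levels therefore costs $O(N^{c-1}\ell^{\mu-c+1})=O(N^\mu)$. Distributing the anchors among the cubes costs $O(N^{c-1})$ per level. □

The recent bound $\omega(1)\le9/4$ (OpenAI, 2026a) gives $e_{\rm p}(G)\le c-3/4$ for all $c\ge3$.

## 6. Subgraph-Closed Graph Classes

Bäckström and Jonsson (2013, Section 5.1) observe that subgraph closure is too weak for their proof of **NP**-hardness. We show that it is too weak for the statement itself.

A Ladner (1975) construction usually leaves large gaps in the available sizes, which subgraph closure forbids. Instead, as in Post's (1944) simple set, we wait for each reduction to output a large graph and then exclude that graph. The recursion familiar from Sturmian words keeps the class infinite.

A *polypath* is an orientation of an undirected path. A *product* is a polypath obtained by gluing, end to end, copies of
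$$\bullet\to\bullet\leftarrow\bullet\qquad\text{and}\qquad\bullet\to\bullet\to\bullet\leftarrow\bullet.$$
Its directed paths have at most two edges. We write gluing as concatenation, and $|X|$ for the number of edges of $X$. A *peak* is a vertex of indegree two, and $d(X)$ is the number of peaks of $X$ divided by $|X|$. Gluing creates no peaks.

**Lemma 12.** *Let $X$ and $Y$ be products and let $k\ge m$. If a weakly connected graph $H$ with $m$ edges is a subgraph of a concatenation of copies of $X^kY$ and $X^{k+1}Y$, then its number of peaks differs from $d(X)m$ by at most $2(|X|+|Y|)$.*

*Proof.* The graph $H$ is a subpath that shares edges with at most one of the factors $Y$. It therefore consists of whole factors $X$ and $t\le2|X|+|Y|$ other edges. The former contribute $d(X)(m-t)$ peaks, and the latter between $0$ and $t$. □

**Theorem 13.** *If $\mathbf P\ne\mathbf{NP}$, there is a decidable, subgraph-closed class $\mathcal C$ of acyclic graphs, containing a polypath of every size, such that:*

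1. *solvable instances of $\mathsf{PlanExist}(\mathcal C)$ have plans of polynomial length;*
2. *$\mathsf{PlanExist}(\mathcal C)$ is not solvable in polynomial time;*
3. *$\mathsf{PlanExist}(\mathcal C)$ is not $\mathbf{NP}$-hard under polynomial-time many-one reductions.*

*Proof.* Enumerate the polynomially clocked machines $M_0,M_1,\dots$. We construct products $X_i,Y_i$ with $d(X_i)\ne d(Y_i)$, starting from the two displayed polypaths. At stage $i$, choose an integer
$$m>\frac{4(|X_i|+|Y_i|)}{|d(X_i)-d(Y_i)|}.$$

First regard $M_i$ as a reduction. Search for a 3SAT formula $F$ such that either $M_i(F)$ is not a planning instance with the same answer as $F$, or its causal graph has a component with at least $m$ edges. The search terminates, since otherwise Proposition 2 would put 3SAT in **P**.

In the second case, choose a weakly connected subgraph $H$ of that component with $m$ edges. Its number of peaks cannot be within $2(|X_i|+|Y_i|)$ of both $d(X_i)m$ and $d(Y_i)m$. Exchange the names $X_i$ and $Y_i$, if necessary, so that it is not within this distance of $d(X_i)m$.

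Next regard $M_i$ as a decision procedure. Search for an integer $k\ge m$ and an instance with causal graph $X_i^k$ on which $M_i$ answers incorrectly. This search also terminates. Otherwise we could decide a formula with $p$ variables in polynomial time, by applying Lemma 9 with $G=X_i^{\max(m,p)}$ and the decomposition with a single set. Put
$$X_{i+1}=X_i^kY_i,\qquad Y_{i+1}=X_i^{k+1}Y_i.$$
Their densities are different weighted averages of $d(X_i)$ and $d(Y_i)$, so they differ.

From now on, $X_i$ denotes the product so named after any exchange. Let $\mathcal C$ consist of the graphs whose components are each isomorphic to a subgraph of some $X_i$. This class is subgraph-closed and contains polypaths of all sizes. Proposition 1 gives (1). The graph $X_i^k$ chosen at stage $i$ is a subgraph of $X_{i+1}$, which gives (2).

For (3), either $M_i$ fails on the formula found at stage $i$, or its output contains the graph $H$ of that stage. Every $X_j$ with $j>i$ is a concatenation of copies of $X_i^kY_i$ and $X_i^{k+1}Y_i$, and the earlier $X_j$ are subgraphs of these. By Lemma 12, $H\notin\mathcal C$, so the output is not an instance of $\mathsf{PlanExist}(\mathcal C)$.

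Finally, all stages are computable. A weakly connected member of $\mathcal C$ with at most $\min(|X_i|,|Y_i|)$ edges lies in $X_iX_i$, $X_iY_i$ or $Y_iX_i$. All three occur in $X_{i+1}X_{i+1}$, and hence in $X_{i+2}$. Membership is thus decidable by inspecting $X_{i+2}$ for a large enough $i$. □

This class meets every requirement of SP-closure except closure under contraction, so contraction cannot be dropped from Theorem 14 of Bäckström and Jonsson. Since it has a polypath of every size, it also satisfies the hypotheses of their Theorem 21. Unless $\mathbf P=\mathbf{NP}$, the conclusion of that theorem cannot be strengthened to many-one **NP**-hardness.

## 7. Discussion

For progressive instances, the structure of the causal graph has no effect on the monotone exponent, and no effect on the leading coefficient of the general exponent. If $\gamma=1$, the general exponent is $c-1+o(1)$ on every graph. If also $\omega(1)=2$, it is exactly $c-1$ for all $c\ge3$. The lower bounds use large domains, so they do not conflict with tractability results that also bound the domain size.

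The results have limits. Monotone circuits are fixed before the available operators or their costs are known, so Theorem 8 does not cover planners that adapt to this information or subtract costs. Theorem 10 covers all deterministic algorithms, but its lower bound is only as strong as $\gamma$, whose value we do not determine. Theorem 13 concerns many-one reductions and the promise version of the problem, and we do not claim that its class is recognisable in polynomial time.

The main remaining question concerns instances with cyclic domain-transition graphs on deep or cyclic causal graphs. There we have shown only $\gamma(c-1)\le e(G)\le c$. If $\gamma<1$, long plans might make some of these graphs harder than stars and fences by a constant factor in the exponent.

## References

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

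Alon, N., & Boppana, R. B. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica, 7*.

Bäckström, C., & Jonsson, P. (2013). A refined view of causal graphs and component sizes: SP-closed graph classes and beyond. *JAIR, 47*, 575–611. arXiv:1402.0588.

Bäckström, C., & Jonsson, P. (2017). Time and space bounds for planning. *JAIR, 60*.

Brafman, R. I., & Domshlak, C. (2003). Structure and complexity in planning with unary operators. *JAIR, 18*.

Cavalar, B. P., Kumar, M., & Rossman, B. (2022). Monotone circuit lower bounds from robust sunflowers. *Algorithmica, 84*.

Chen, H., & Giménez, O. (2010). Causal graphs and structurally restricted planning. *JCSS, 76*.

Chistikov, D., & Rino, N. Intersecting dense automata. Preprint.

de Oliveira Oliveira, M., & Wehar, M. (2020). On the fine grained complexity of finite automata non-emptiness of intersection. In *Proc. DLT*.

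Fan, A. Z., Koutris, P., & Zhao, H. (2023). The fine-grained complexity of Boolean conjunctive queries and sum-product problems. In *Proc. ICALP*.

Ladner, R. E. (1975). On the structure of polynomial time reducibility. *JACM, 22*.

Lampis, M. (2025). The primal pathwidth SETH. In *Proc. SODA*.

Lincoln, A., Vassilevska Williams, V., & Williams, R. (2018). Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. SODA*. arXiv:1712.08147.

Lotti, G., & Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science, 23*.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing, 6*.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

OpenAI (2026a). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

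OpenAI (2026b). The exponential time hypothesis is false. Preprint, github.com/openai/math.

Post, E. L. (1944). Recursively enumerable sets of positive integers and their decision problems. *Bulletin of the AMS, 50*.

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR, 281*.

Valiant, L. G. (1975). General context-free recognition in less than cubic time. *JCSS, 10*.
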